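\documentclass[prx,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ket}[1]{\vert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \vert}
\newcommand{\mean}[1]{\langle #1 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Optimal Trade-off between Depth and Time Cost\\
in Variational Eigensolvers with Randomised Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaging over randomised circuits lets a variational quantum eigensolver exchange gates for samples. Yang \emph{et al.} proved that $O(1/\epsilon^2)$ layers of the Hamiltonian ansatz reach an energy error $\epsilon$ when the squared norm of the averaged wavefunction, which sets the time cost, is kept above a threshold $x$. We determine the worst-case number of layers, up to a polylogarithmic factor, as a joint function of $\epsilon$, $x$ and the initial ground-state weight $p_g$. Without a gap assumption it is $(g/\epsilon)\ln^2(e/p_g)/\ln(e/x)$, where $g$ is the largest total strength of the terms that anticommute with a single term. The upper bound holds for every Pauli Hamiltonian with symmetrically ordered layers, and it falls below the linear scaling in $1/\epsilon$ as the time cost grows. The lower bound holds for every distribution of circuit angles and phases, even one designed with full knowledge of the Hamiltonian and the initial state. It uses no oracle and no complexity assumption. We also give the corresponding law in the presence of a gap, and we show that some dependence on the system size is unavoidable.
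\end{abstract}

\maketitle

\section{Introduction}

Noise limits how many gates a quantum computer can apply in one run, but it places a much weaker limit on the number of runs. Variational quantum algorithms~\cite{cerezo} are designed around this asymmetry. Their accuracy depends on which states a short circuit can express, so it is natural to ask how much circuit depth can be replaced by repetition.

Yang, Zhang, Wang, Xu, Wang and Li~\cite{yang} gave this question a precise form. Their variational wavefunction is an average of circuit states, with probabilities and phases set by a guiding function. If its squared norm is at least $x$, a number of samples proportional to $1/x^2$ is enough to evaluate it. For the Hamiltonian ansatz~\cite{wecker} with $N_T$ layers, they proved two bounds on the error $\epsilon$ in the ground-state energy. Let $h_{tot}$ be the sum of the absolute Pauli coefficients and $p_g$ the ground-state weight of the initial state. Without a gap assumption, their Theorem~6 gives
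\begin{equation}
N_T=O\!\left(\frac{h_{tot}^2}{p_g^2\,\epsilon^2\,(1-x/p_g)}\right),
\label{eq:old}
\end{equation}
and their Theorem~5 gives an error bound that decays as $1/\sqrt{\ln(1/x)}$ at fixed depth.

Work on Hamiltonian simulation leads to better upper bounds. Trotter errors can be compensated by sampling~\cite{yanglu,zeng}, which brings the depth for eigenstate problems close to linear~\cite{sun}. Both compensation~\cite{wang} and extrapolation~\cite{chakraborty,mazumder} are compatible with commutator scaling~\cite{childs}. Most recently, Murota, Dai and Koczor~\cite{murota} constructed product formulas whose length is linear in time up to a polylogarithmic factor. With a standard spectral filter, these give a depth of $\widetilde O(1/\epsilon)$ at fixed time cost. Fully randomised evolution also trades gates for samples, with the gate number times the logarithm of the overhead growing as $1/\epsilon^2$~\cite{wan}.

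The lower bounds that we know of do not apply to this setting. Those for ground-state problems with a guiding state count oracle calls~\cite{lintong,somma}, whereas a guiding function may depend on the instance in any way. Light-cone arguments~\cite{bravo,tikku} concern one circuit acting on a product state. Here the initial state already has weight $p_g$ on the ground state, and a linear combination of shallow circuits has no light cone.

In this work, we find the trade-off from both sides. Without a gap assumption, the worst-case depth obeys
\begin{equation}
N_T\,\ln\frac{e}{x}=\widetilde\Theta\!\left(\frac{g}{\epsilon}\,\ln^2\frac{e}{p_g}\right),
\label{eq:law}
\end{equation}
where $g\le h_{tot}$ is a local energy scale and the tilde hides a polylogarithmic factor.

The results are as follows. Firstly, Theorem~\ref{the:upper} gives the upper bound. At fixed $x$ it has the near-linear scaling that can be inferred from the works above; what it adds is the factor $1/\ln(e/x)$, which takes the depth below that scaling. It also improves the decay of the error at fixed depth to $1/\ln^2(1/x)$. Secondly, Theorem~\ref{the:lower}, our main contribution, gives a matching lower bound for arbitrary guiding functions. Lastly, Proposition~\ref{pro:size} shows that the polylogarithmic factor cannot be replaced by a constant.

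\section{Variational quantum-circuit Monte Carlo}

This section recalls the setting of Ref.~\cite{yang} and defines the parameters in our bounds. The letter $C$ denotes absolute constants.

\subsection{Hamiltonian ansatz}

An \emph{instance} consists of an initial state $\ket{\Psi_0}$ and a Hamiltonian $H=\sum_{j=1}^{N_H}h_j\sigma_j$, given as an ordered list of Pauli operators with real coefficients. The ansatz circuit has $N_T\ge1$ layers,
\begin{equation}
U(\theta)=R(\omega_{N_T})\cdots R(\omega_1),\qquad
R(\omega_i)=e^{-i\omega_{i,N_H}\sigma_{N_H}}\cdots e^{-i\omega_{i,1}\sigma_1}.
\end{equation}
All angles are independent. As in Ref.~\cite{yang}, $\theta=(t,\omega_1,\ldots,\omega_{N_T})$ includes a real parameter $t$ on which the circuit does not depend.

\subsection{Expressive power and time cost}

A guiding function $\alpha$ is a non-zero finite complex measure on the parameter space. We write it as a density and allow delta functions. It defines the variational wavefunction
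\begin{equation}
\ket{\psi}=\frac{\int d\theta\,\alpha(\theta)\,U(\theta)\ket{\Psi_0}}{\int d\theta\,\abs{\alpha(\theta)}},
\qquad \mean{\openone}=\norm{\psi}^2 .
\label{eq:psi}
\end{equation}
With $E_g$ the ground-state energy, the expressive power is measured by
\begin{equation}
\epsilon_g(N_T,x)=\inf_{\alpha:\ \mean{\openone}\ge x}\ \frac{\bra{\psi}H\ket{\psi}}{\mean{\openone}}-E_g .
\end{equation}
In Ref.~\cite{yang}, $\alpha$ is a prior guiding function multiplied by the output of a rectifier network. Our upper bounds are attained in that form, with two hidden neurons. Our lower bounds cover all $\alpha$, and therefore every prior and every network.

\subsection{Parameters of an instance}

We use two energy scales,
\begin{equation}
h_{tot}=\sum_j\abs{h_j},\qquad
g=\max_j\sum_{l:\ \sigma_l\sigma_j=-\sigma_j\sigma_l}\abs{h_l}\ \le h_{tot}.
\end{equation}
For a lattice model with bounded finite-range couplings, $g$ is independent of the system size.

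A \emph{sweep} $S(s)$ is a product of the $N_H$ gates $e^{-ih_j\sigma_js}$ in any fixed order. Let $\chi$ be the least number such that, for some sweep, each of $S(s)$ and $S(s)^{-1}$ fits into $\chi$ layers. Whatever the order of the list, $\chi$ is at most the number of groups in a partition of the terms into commuting groups. Moreover, every Hamiltonian has a \emph{symmetric ordering} with $\chi=1$: list the terms forwards and then backwards, with halved coefficients. This doubles the number of gates in a layer and leaves $g$ and $h_{tot}$ unchanged.

Let $p_g>0$ be the weight of $\ket{\Psi_0}$ on the ground space. Let $\Delta\ge0$ be any number such that $\ket{\Psi_0}$ has no weight at energies in $(E_g,E_g+\Delta)$. The spectral gap is a valid choice, and so is $\Delta=0$. For a permissible error $\epsilon$ and $0<x\le p_g$, define
\begin{equation}
\Lambda=\max\{\Delta,\epsilon\},\qquad
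\ell_p=\ln\frac{e\Lambda}{p_g\epsilon},\qquad
\ell_x=\ln\frac{e\Lambda}{x\epsilon},\qquad
\tau=\frac{\ell_p^2}{\Lambda\,\ell_x}.
\label{eq:tau}
\end{equation}
Note that $1\le\ell_p\le\ell_x$.

\section{Theoretical results on the expressive power}

We show that the required depth is $g\tau$, up to a polylogarithmic factor. The first three subsections give the upper bound and the last three give the lower bound.

\subsection{Projection onto the ground state}

The filter in Ref.~\cite{yang} is a Gaussian centred at $E_g$. We use a Kaiser window~\cite{kaiser}, which is familiar from phase estimation~\cite{berry}, and centre it \emph{below} the spectrum. The ground state then lies on the flank of the main lobe. Its amplitude is reduced, but the logarithmic slope of the filter is larger there, so a shorter evolution suffices. The mechanism is related to Chebyshev acceleration at a spectral edge~\cite{kaniel,thibodeau}.

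\begin{lemma}\label{lem:filter}
Let $0<x<p_g$, $\zeta=\frac14\ln(p_g/x)$ and $T=16\tau$. There are a probability density $w$ on $[-T,T]$ and a real number $E_*$ such that
\begin{equation}
\ket{\varphi}=\int dt\,w(t)\,e^{iE_*t}e^{-iHt}\ket{\Psi_0}
\end{equation}
satisfies $\norm{\varphi}^2\ge p_ge^{-2\zeta}$ and, after normalisation, has energy at most $E_g+\epsilon$.
\end{lemma}

See Appendix~\ref{app:filter} for the proof.

\subsection{Prior guiding function}

The norm of $\ket{\varphi}$ can be exponentially small, so we represent the time evolution without any error.

\begin{lemma}\label{lem:evolution}
Let $T,\zeta>0$, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $N_T\ge C\chi(1+gT)\ln^9(e+h_{tot}T+h_{tot}T/\zeta)$;
\item[(ii)] $N_T\ge4e\,g\,h_{tot}T^2/\zeta$;
\item[(iii)] $\zeta\ge h_{tot}T$.
\end{enumerate}
Then, for $\abs{t}\le T$, $e^{-iHt}$ equals a finite sum $\sum_ic_i(t)U_i(t)$ of $N_T$-layer ansatz circuits with $\sum_i\abs{c_i(t)}\le e^{\zeta}$. The coefficients and angles are continuous in $t$.
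\end{lemma}

The proof, in Appendix~\ref{app:evolution}, expands the remainder of a product formula in Pauli operators, following Refs.~\cite{yanglu,zeng}. The product formula for case (i) is a version of the construction of Murota, Dai and Koczor~\cite{murota}. We redo its analysis because we need the Pauli one-norm and an arbitrary number of terms. Our power of the logarithm is larger than theirs, and we have not optimised it.

\subsection{Hamiltonian ansatz: Sufficient depth}

\begin{theorem}\label{the:upper}
For every instance, every $\epsilon>0$ and every $0<x<p_g$, we have $\epsilon_g(N_T,x)\le\epsilon$ whenever
\begin{equation}
N_T\ge C\chi\,(1+g\tau)\ln^9Z,\qquad
Z=e+h_{tot}\tau\left[1+\frac{1}{\ln(p_g/x)}\right].
\label{eq:upper}
\end{equation}
Regardless of $\chi$, the same conclusion holds if $N_T\ge Cgh_{tot}\tau^2/\ln(p_g/x)$, and it holds with $N_T=1$ if $\ln(p_g/x)\ge64h_{tot}\tau$.
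\end{theorem}

\begin{proof}
Take $T$, $\zeta$, $w$ and $E_*$ from Lemma~\ref{lem:filter}. The three hypotheses imply the three cases of Lemma~\ref{lem:evolution}. Let $\omega^{(i)}(t)$ be the angles of $U_i(t)$, and set
\begin{equation}
F(t,\omega)=w(t)\sum_ic_i(t)\,\delta\big(\omega-\omega^{(i)}(t)\big),\qquad \alpha=e^{iE_*t}F .
\end{equation}
The numerator in Eq.~(\ref{eq:psi}) is $\ket{\varphi}$, and the denominator is at most $e^\zeta$. Hence the energy error is at most $\epsilon$, and $\mean{\openone}\ge p_ge^{-4\zeta}=x$.
\end{proof}

With $F$ as the prior, the network only has to produce the phase $E_*t=E_*[\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)]$. Taking $\Delta=0$ in the last case of the theorem gives, for every depth and every ordering,
\begin{equation}
\epsilon_g(N_T,x)\le\frac{64\,h_{tot}\ln^2(e/p_g)}{\ln(e/x)\,\ln(p_g/x)} .
\end{equation}
This is the inverse-square rate of the Lanczos method, with $\ln(1/x)$ in the place of the polynomial degree.

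\subsection{Rigidity of a Majorana ring}

The hard instances are built from a critical ring. Let $n\ge8$ be even, let $\gamma_1,\ldots,\gamma_n$ be Jordan--Wigner Majorana operators on $n/2$ qubits, and put $\gamma_{j+n}=-\gamma_j$. Define
\begin{equation}
H_{ring}=\frac g2\sum_{j=1}^n i\gamma_j\gamma_{j+1}.
\end{equation}
Each bond $i\gamma_j\gamma_{j+1}$ is a Pauli operator up to a sign, and it anticommutes only with its two neighbours. A \emph{round} is a product of rotations, with arbitrary angles, about mutually commuting bonds.

The next lemma says that a shallow circuit which nearly preserves the ground state acts in nearly the same way on a certain excited state.

\begin{lemma}\label{lem:ring}
$H_{ring}$ has a unique ground state $\ket{\Omega}$ and a gap $\delta\ge4g/n$. There is a Hermitian unitary $X$ such that $X\ket{\Omega}$ is an excited eigenstate and the following holds. For a circuit $U$ of $D$ rounds, put $a(U)=\sqrt{1-\abs{\bra{\Omega}U\ket{\Omega}}^2}$. Then
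\begin{equation}
\norm{[U,X]}\le150\,D/n+12\,a(U).
\label{eq:rigid}
\end{equation}
If $n>4D$ and $a(U)=0$, then $[U,X]=0$.
\end{lemma}

Appendix~\ref{app:ring} proves this with a single-particle form of the Lieb--Schultz--Mattis twist~\cite{lsm}.

\subsection{From one circuit to randomised circuits}

Let $H^{(m)}$ be the sum of $m$ rings on disjoint sets of qubits. We list all odd bonds and then all even bonds, and take the symmetric ordering of this list. The resulting list has parameter $g$ and $\chi=1$. Every ansatz circuit is a tensor product of $m$ single-ring circuits of $4N_T$ rounds. The system also contains $m$ idle qubits on which $H^{(m)}$ acts trivially. They purify the initial state of the rings.

\begin{lemma}\label{lem:amplify}
Let $0<x\le p_g\le1/2$. Let $k\ge\ell_x$ be an integer with $k\delta\ge32\Lambda$, and put $r=21k/\ell_p$. Suppose that, for some $\xi\ge1$, every single-ring circuit of $4N_T$ rounds satisfies
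\begin{equation}
\norm{[U,X]}\le\frac1{32r^2}+\xi\,a(U).
\label{eq:hyp}
\end{equation}
Let $m=\lceil700\,\xi^2kr^4\rceil$. Then $H^{(m)}$ has an initial state with parameters $p_g$ and $\Delta$ for which $\epsilon_g(N_T,x)\ge2\epsilon$.
\end{lemma}

The proof is in Appendix~\ref{app:amplify}. Its outline follows the polynomial method~\cite{beals}. Exciting each ring independently with probability $\varrho$ turns a matrix element of the averaged circuit into a polynomial in $\varrho$. If the energy error is small, this polynomial drops sharply between $\varrho=0$ and a small positive density. There is no query count to bound its degree. Instead, Eq.~(\ref{eq:hyp}) bounds its growth at complex $\varrho$, and this rules out such a drop.

\subsection{Hamiltonian ansatz: Necessary depth}

\begin{theorem}\label{the:lower}
Let $g,\epsilon>0$, $\Delta\ge0$ and $0<x\le p_g\le1/2$, and suppose that $g\tau\ge10^9$. Put $\Gamma=g\ell_p^2/\Lambda$. There is an instance with parameters $g$, $p_g$ and $\Delta$, with $\chi=1$ and $h_{tot}\tau\le C\Gamma^7$, such that
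\begin{equation}
\epsilon_g(N_T,x)>\epsilon\qquad\text{for all }N_T\le10^{-9}g\tau .
\end{equation}
\end{theorem}

\begin{proof}
Since $\epsilon_g$ does not increase with $N_T$, we may take $N_T=\lfloor10^{-9}g\tau\rfloor$. Let $k=\lceil\ell_x\rceil\le2\ell_x$, and let $n$ be the largest even integer not exceeding $gk/(8\Lambda)$. Because $gk/\Lambda\ge g\tau\ge10^9$, we have $n\ge gk/(16\Lambda)\ge8$. Also $k\delta\ge4gk/n\ge32\Lambda$. With $D=4N_T$ and $r=21k/\ell_p$,
\begin{equation}
32r^2\,\frac{150D}{n}\le32\cdot441\cdot600\cdot16\,\frac{N_Tk\Lambda}{g\ell_p^2}
\le3\times10^8\,\frac{N_T}{g\tau}\le1 .
\end{equation}
Thus Eq.~(\ref{eq:rigid}) implies Eq.~(\ref{eq:hyp}) with $\xi=12$, and Lemma~\ref{lem:amplify} applies.

For the size bound, $h_{tot}=mng/2$ with $m\le C\ell_x^5$ and $n\le g\ell_x/\Lambda$. Since $\Gamma=g\tau\ell_x$, we have $\ell_x\le\Gamma$, and also $g/\Lambda\le\Gamma$. Hence $h_{tot}\tau\le C\ell_x^5(g/\Lambda)\Gamma\le C\Gamma^7$.
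\end{proof}

Assume in addition that $x\le p_g/2$, and consider all instances with the parameters and size bound in Theorem~\ref{the:lower}. For them $\ln Z=O(\ln\Gamma)$. The least depth $N_T^*$ that works for all of them therefore satisfies
\begin{equation}
10^{-9}\,\frac{g\,\ell_p^2}{\Lambda\,\ell_x}\ \le\ N_T^*\ \le\ C\,\frac{g\,\ell_p^2}{\Lambda\,\ell_x}\,\ln^9\Gamma .
\end{equation}
For $\Delta=0$ this is Eq.~(\ref{eq:law}). For example, fix $p_g$ and allow $\ln(1/x)=(g/\epsilon)^b$ with $0<b<1$. Then $N_T^*=\widetilde\Theta\big((g/\epsilon)^{1-b}\big)$. If the time cost is polynomial in $g/\epsilon$, the depth is at least of order $(g/\epsilon)/\ln(g/\epsilon)$.

The system size enters Eq.~(\ref{eq:upper}) only through $\ln^9Z$. Some such factor is necessary.

\begin{proposition}\label{pro:size}
For all $N_T\ge1$, $g,\epsilon>0$, $\Delta\ge0$ and $0<x\le p_g\le1/2$, there is an instance with parameters $g$, $p_g$ and $\Delta$ and with $\chi=1$ such that $\epsilon_g(N_T,x)>\epsilon$.
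\end{proposition}

\begin{proof}
Take an even $n>16N_T$ and an integer $k\ge\max\{\ell_x,8\Lambda n/g\}$, and put $r=21k/\ell_p$. The circuits of $4N_T$ rounds with $\norm{[U,X]}\ge1/(32r^2)$ form a compact set. By the last statement of Lemma~\ref{lem:ring}, $a(U)\ge a_0$ on this set for some $a_0\in(0,1]$. Hence Eq.~(\ref{eq:hyp}) holds with $\xi=2/a_0$, and Lemma~\ref{lem:amplify} applies.
\end{proof}

\section{Conclusions}

For the Hamiltonian ansatz with symmetric layers, the energy resolution of randomised circuits is set by the product of the depth and the logarithm of the time cost. A detuned window attains this resolution up to a polylogarithmic factor, and in the worst case no guiding function does better.

These results concern expressive power, and they do not address the classical cost of training or of sampling the prior. The lower bound is a worst-case statement about ordered lists of terms. Its instances contain idle qubits, so their ground spaces are degenerate, and $\Delta$ is the gap seen by the initial state rather than the spectral gap. It remains open whether the same bound holds with a unique ground state, or when the order of the terms may be optimised, and what the exact power of the logarithm is.

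\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Put $\beta=\ell_p+\zeta$. Since $\ell_x=\ell_p+4\zeta$, we have $\beta\ge\ell_x/4$. Let $w(t)$ be the probability density on $[-T,T]$ proportional to $I_0\big(\beta\sqrt{1-t^2/T^2}\big)$, where $I_0$ is the modified Bessel function. Its Fourier transform is~\cite{kaiser}
\begin{equation}
f(y)=\int dt\,w(t)e^{-iyt/T}=\frac{\beta}{\sinh\beta}\,
\frac{\sinh\sqrt{\beta^2-y^2}}{\sqrt{\beta^2-y^2}},
\end{equation}
where the last fraction equals $\sin\sqrt{y^2-\beta^2}/\sqrt{y^2-\beta^2}$ for $y>\beta$.

Let $y_0=\sqrt{\beta^2-\ell_p^2}$ and $E_*=E_g-y_0/T$. The component of $\ket{\Psi_0}$ with energy $E_g+u$ is multiplied by $f(y_0+Tu)$. The function $\ln(\sinh z/z)$ has derivative $\coth z-1/z\le1$, so
\begin{equation}
f(y_0)=\frac{\beta\sinh\ell_p}{\ell_p\sinh\beta}\ge e^{-\zeta}.
\end{equation}
This proves the bound on the norm.

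Suppose that $u\ge\Lambda/2$, and put $y=y_0+Tu$. We have $\beta-y_0\le\ell_p^2/\beta$ and $Tu\ge8\ell_p^2/\ell_x\ge2\ell_p^2/\beta$. Hence $y-\beta\ge Tu/2$, and $y^2-\beta^2\ge\beta Tu\ge4\ell_p^2u/\Lambda$. It follows that
\begin{equation}
u\,\frac{f(y)^2}{f(y_0)^2}\le\frac{u\,\ell_p^2}{(y^2-\beta^2)\sinh^2\ell_p}
\le\frac{\Lambda}{4\sinh^2\ell_p}\le\frac{p_g\epsilon}{4},
\end{equation}
where we used $\sinh^2\ell\ge e^{\ell-1}$ for $\ell\ge1$. Since $\norm{\varphi}^2\ge p_gf(y_0)^2$, these levels contribute at most $\epsilon/4$ to the normalised energy error. Levels with $0<u<\Lambda/2$ can be populated only if $\Lambda=\epsilon$, and they then contribute at most $\epsilon/2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:evolution}}\label{app:evolution}

Write $h=h_{tot}$, which we may assume is positive. All operators below lie in the algebra generated by the $\sigma_j$. Let $\norm{\cdot}_P$ be the sum of the absolute values of the coefficients in the Pauli basis. This norm is submultiplicative.

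\subsection{Expansion of the remainder}

Up to a phase, $R(\omega)\sigma_j$ is again a layer. To see this, move $\sigma_j$ to the $j$th gate, changing the signs of some angles on the way, and add $\pi/2$ to the $j$th angle. Hence inserting a product of the $\sigma_j$ next to a layer costs no extra layer. In particular, every such product is a single layer up to a phase. Case (iii) now follows from $\norm{e^{-iHt}}_P\le e^{h\abs{t}}$.

Let $Y(s)$ be an ordered product of gates $e^{-isb_\mu\sigma_{j(\mu)}}$. We say that it has \emph{weight} $W$ if $\sum_{\mu:j(\mu)=j}\abs{b_\mu}\le W\abs{h_j}$ for all $j$. The remainder $V(s)=Y(s)^{-1}e^{-iHs}$ obeys $V'=iGV$, where
\begin{equation}
G(s)=iY^{-1}Y'-Y^{-1}HY=\sum_{k\ge0}G_ks^k .
\label{eq:G}
\end{equation}
By Gr\"onwall's inequality, $\norm{V(s)}_P\le\exp\big(\abs{s}\max_{\abs{s'}\le\abs{s}}\norm{G(s')}_P\big)$, and the exponent may be replaced by the integral of $\norm{G}_P$ between $0$ and $s$.

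Write $e^{-iHt}=[Y(s)V(s)]^M$ with $s=t/M$, and expand each $V(s)$ in Pauli operators. This expresses $e^{-iHt}$ as a finite combination of circuits with as many layers as $Y^M$. The coefficients and angles are continuous in $t$, and
\begin{equation}
\sum_i\abs{c_i(t)}\le\norm{V(t/M)}_P^M .
\label{eq:cost}
\end{equation}

We claim that
\begin{equation}
\norm{G_k}_P\le(W+1)\,h\,(2eWg)^k .
\label{eq:tree}
\end{equation}
By Eq.~(\ref{eq:G}), $G$ is a sum of operators $\sigma_j$, each conjugated by a subproduct of $Y$, with absolute coefficients summing to at most $(W+1)h$. The coefficient of $s^k$ in one such conjugate is $i^k/k!$ times a sum over all $k$-tuples $(\mu_1,\ldots,\mu_k)$ of gates in the subproduct. The summand is $b_{\mu_1}\cdots b_{\mu_k}$ times the nested commutator of their Pauli operators with $\sigma_j$, taken in circuit order.

A nested commutator has Pauli norm $0$ or $2^k$. If it is non-zero, each new operator anticommutes with at least one earlier operator, so the anticommutation graph on the $k+1$ labelled operators contains a spanning tree. For a fixed tree, summing $\abs{b_{\mu_1}\cdots b_{\mu_k}}$ from the leaves towards $\sigma_j$ gives at most $(Wg)^k$. There are $(k+1)^{k-1}\le e^kk!$ trees, which proves Eq.~(\ref{eq:tree}).

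For case (ii), we may assume that $\zeta<hT$. Let $Y$ be one layer with angles $h_js$, and take $M=N_T\ge4egT$. Then $W=1$, $G_0=0$ and $2eg\abs{s}\le1/2$, so $\norm{G(s)}_P\le8egh\abs{s}$. Integrating bounds Eq.~(\ref{eq:cost}) by $\exp(4eghT^2/M)\le e^\zeta$.

\subsection{A product formula with small low-order errors}

We use two ideas from Ref.~\cite{murota}. The first is polygon cancellation, which is Lemma~1 there. Let $q\ge2$ and $d_j=\sin^2(\pi j/2q)$. For every formal power series $F(z)$ with non-commuting coefficients and $F(0)=\openone$, it states that
\begin{equation}
F(d_1z)F(d_2z)^{-1}F(d_3z)\cdots F(d_{2q-1}z)=\openone+O(z^q).
\label{eq:polygon}
\end{equation}
The second idea is to make the step size a continuous parameter by truncating an infinite product of unequal steps. We take the steps to be geometric.

Fix integers $p\ge1$ and $q\ge2$, and put $s_0=1/(8qh)$. We work with power series in $s$ modulo $s^{p+1}$, with the submultiplicative norm $\norm{A}_*=\sum_{k\le p}\norm{A_k}_Ps_0^k$. Let $S(s)=\sum_jS_js^j$ be the sweep in the definition of $\chi$. Then $S_1=-iH$ and $\norm{S_j}_P\le h^j/j!$.

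For complex $z$ with $\abs{z}\le1/(4p)$, define $Q_z(s)=\sum_{k\le p}Q_{z,k}s^k$ by $Q_{z,0}=\openone$ and
\begin{equation}
\Big[\sum_{i=0}^{k-1}(1-z)^i\Big]Q_{z,k}=\sum_{j=1}^k(1-z)^{k-j}z^{j-1}Q_{z,k-j}S_j .
\label{eq:rec}
\end{equation}
For $i\le p$ we have $\abs{(1-z)^i-1}\le e^{1/4}-1<0.29$. The bracket therefore has modulus at least $0.71k$, and $Q_z$ is analytic in $z$. Induction gives $\norm{Q_{z,k}}_P\le(2h)^k$, because
\begin{equation}
\frac{1.29}{0.71}\sum_{j\ge1}\frac{4^{1-j}2^{-j}}{j!}<1 .
\end{equation}
Consequently $\norm{Q_z-\openone}_*\le1/(4q-1)$ and $\norm{Q_z^{\pm1}}_*\le1+1/(4q-2)$. Setting $z=0$ in Eq.~(\ref{eq:rec}) shows that $Q_0(s)=e^{-iHs}$. Multiplying Eq.~(\ref{eq:rec}) by $z$ shows that
\begin{equation}
Q_z(s)=Q_z\big((1-z)s\big)\,S(zs).
\label{eq:fun}
\end{equation}

The product $\mathcal Y_z=Q_{d_1z}Q_{d_2z}^{-1}\cdots Q_{d_{2q-1}z}$ is analytic on the same disc, and $\norm{\mathcal Y_z}_*\le e^{1/2}<2$. Equation~(\ref{eq:polygon}) with $F(z)=Q_zQ_0^{-1}$ gives $\mathcal Y_z=Q_0+O(z^q)$. At $z_0=1/(8p)$, the Schwarz lemma yields $\norm{\mathcal Y_{z_0}-Q_0}_*\le4\cdot2^{-q}$.

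For each $z=d_jz_0$, put $K=\lceil q/z\rceil$. Iterating Eq.~(\ref{eq:fun}) gives
\begin{equation}
Q_z(s)=Q_z\big((1-z)^Ks\big)\,\widetilde Q_z(s),\qquad
\widetilde Q_z(s)=S\big(z(1-z)^{K-1}s\big)\cdots S\big(z(1-z)s\big)S(zs).
\end{equation}
Since $(1-z)^K\le e^{-q}$, the first factor and its inverse are within $e^{-q}/(4q-2)$ of $\openone$. Let $Y(s)$ be the circuit obtained from $\mathcal Y_{z_0}$ by replacing every $Q$ with $\widetilde Q$. This inserts $2q-1$ such factors, so it changes the product by at most $2[\exp(e^{-q}/2)-1]\le2e^{-q}$. Therefore
\begin{equation}
\norm{Y(s)-e^{-iHs}}_*\le6\cdot2^{-q}.
\label{eq:low}
\end{equation}
The circuit $Y$ has weight $W=2q-1$. Since $\sum_j1/d_j=O(q^2)$, it consists of $O(pq^3)$ sweeps and inverse sweeps.

\subsection{Choice of parameters}

We can write $G=Y^{-1}(i\partial_s-H)(Y-e^{-iHs})$, and $\norm{Y^{-1}}_*\le e^{2qhs_0}=e^{1/4}$. Equation~(\ref{eq:low}) then gives
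\begin{equation}
\sum_{k<p}\norm{G_k}_Ps_0^k\le e^{1/4}\,(p/s_0+h)\,6\cdot2^{-q}\le70\,pqh\,2^{-q}.
\label{eq:lowG}
\end{equation}
Let $u$ be the least positive integer with $2^u\ge\max\{hT,hT/\zeta\}$. Take $p=20u$, $q=40u^2$ and $M=\lceil8q(1+egT)\rceil$. For $\abs{s}\le T/M$ we have $\abs{s}/s_0\le2^u$ and $2eWg\abs{s}\le1/2$. Using Eq.~(\ref{eq:lowG}) for $k<p$ and Eq.~(\ref{eq:tree}) for $k\ge p$,
\begin{equation}
\norm{G(s)}_P\le h\left(70pq\,2^{pu-q}+4q\,2^{-p}\right)\le56160\,h\,u^32^{-20u}\le h\,2^{-u}.
\end{equation}
Thus Eq.~(\ref{eq:cost}) is at most $\exp(hT2^{-u})\le e^\zeta$. The number of layers is $O(\chi Mpq^3)=O\big(\chi(1+gT)u^9\big)$, which proves case (i). \hfill$\square$

\section{Proof of Lemma~\ref{lem:ring}}\label{app:ring}

\subsection{Spectrum}

For $f\in\mathbb C^n$, extended antiperiodically, put $\gamma(f)=\sum_{j=1}^nf(j)\gamma_j$. The anticommutation relations give $\norm{\gamma(f)}\le\sqrt2\norm{f}$, and $\norm{\gamma(f)}=\norm{f}$ for real $f$. The vectors $e_\kappa(j)=n^{-1/2}e^{2\pi i\kappa j/n}$, with half-odd-integer $\kappa$ modulo $n$, form an orthonormal basis.

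From $[H_{ring},\gamma_j]=ig(\gamma_{j-1}-\gamma_{j+1})$ we obtain
\begin{equation}
H_{ring}=\mathrm{const}+\sum_{0<\kappa<n/2}2g\sin(2\pi\kappa/n)\,c_\kappa^\dag c_\kappa ,
\end{equation}
where the $c_\kappa=\gamma(e_\kappa)/\sqrt2$ are fermionic annihilation operators. Their vacuum $\ket{\Omega}$ is the unique ground state, and $\delta=2g\sin(\pi/n)\ge4g/n$.

Let $P$ project onto the span of the $e_\kappa$ with $0<\kappa<n/2$. Its complex conjugate is $1-P$, and
\begin{equation}
\norm{\gamma(f)\ket{\Omega}}=\sqrt2\,\norm{(1-P)f}.
\label{eq:vac}
\end{equation}
Define the real orthonormal vectors $f_l=(e_{l/2}+e_{-l/2})/\sqrt2$ for $l=1,3$, and set $X=i\gamma(f_1)\gamma(f_3)$. This operator is a Hermitian unitary, and $X\ket{\Omega}=ic_{1/2}^\dag c_{3/2}^\dag\ket{\Omega}$ is an excited eigenstate.

\subsection{Approximate rigidity}

We have $U\gamma(f)U^\dag=\gamma(Of)$ for a real orthogonal matrix $O$. This matrix is a product of $D$ matrices, each of which rotates disjoint pairs of cyclically adjacent coordinates. The twist $\mathsf T=\operatorname{diag}(e^{2\pi ij/n})$ maps $e_\kappa$ to $e_{\kappa+1}$. Its commutator with one round has norm at most $2\pi/n$, so
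\begin{equation}
\norm{[O,\mathsf T]}\le\eta,\qquad \eta=2\pi D/n .
\label{eq:twist}
\end{equation}

Write $a=a(U)$. If $Pf=f$, then $\gamma(f)$ annihilates $\ket{\Omega}$. The component of $U^\dag\ket{\Omega}$ orthogonal to $\ket{\Omega}$ has norm $a$. By Eq.~(\ref{eq:vac}),
\begin{equation}
\sqrt2\,\norm{(1-P)Of}=\norm{\gamma(f)U^\dag\ket{\Omega}}\le\sqrt2\,a\norm{f}.
\end{equation}
Thus $\norm{(1-P)OP}\le a$. Complex conjugation gives $\norm{PO(1-P)}\le a$, and hence $\norm{[O,P]}\le a$.

The operator $P(1-\mathsf TP\mathsf T^\dag)$ is the projector onto $e_{1/2}$, and its commutator with $O$ has norm at most $2a+2\eta$. Therefore $\norm{Oe_{1/2}-\mu e_{1/2}}\le2a+2\eta$ for some complex $\mu$. Applying $\mathsf T^{\pm1}$ at most twice and using Eq.~(\ref{eq:twist}), we find with the same $\mu$ that
\begin{equation}
\norm{Oe_\kappa-\mu e_\kappa}\le2a+4\eta,\qquad\kappa=\pm\tfrac12,\pm\tfrac32 .
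\end{equation}
Hence $\norm{Of_l-\mu f_l}\le\eta'$ for $l=1,3$, where $\eta'=\sqrt2(2a+4\eta)$. Since $O$ and $f_l$ are real, we may replace $\mu$ by its real part. Since $\norm{Of_l}=1$, this real part lies within $\eta'$ of a sign $\varsigma\in\{\pm1\}$. So $\norm{Of_l-\varsigma f_l}\le2\eta'$, with the same sign for both values of $l$. The two signs cancel in $X$, and
\begin{equation}
\norm{UXU^\dag-X}\le4\eta'\le12a+150D/n .
\end{equation}

\subsection{Exact rigidity}

Suppose that $a=0$ and $n>4D$, so that $[O,P]=0$. Let $\mathsf S$ be the shift $(\mathsf Sf)(j)=f(j+1)$. The matrix $O$ connects only sites at cyclic distance at most $D$. Hence $O=\sum_{-n/2<l\le n/2}\mathsf T^lp_l(\mathsf S)$, where each $p_l$ is a Laurent polynomial with exponents in $[-D,D]$.

The matrix element $\langle e_{\kappa+l},Oe_\kappa\rangle=p_l(e^{2\pi i\kappa/n})$ vanishes whenever exactly one of $e_\kappa$ and $e_{\kappa+l}$ is in the range of $P$. This happens for $2\abs{l}$ values of $\kappa$, so $p_l=0$ for $\abs{l}>D$. Thus $O$ is a combination of monomials $\mathsf T^l\mathsf S^d$ with $\abs{l},\abs{d}\le D$.

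Since $n>4D$, the monomials with $\abs{l},\abs{d}\le2D$ are linearly independent. If $O$ contained two monomials, the lexicographically largest and smallest would give a non-constant term in $O^\dag O$ that no other pair could cancel. So $O$ is a multiple of a single monomial $\mathsf T^l\mathsf S^d$, and $[O,P]=0$ forces $l=0$.

To exclude $d\neq0$ we use the Exel--Loring invariant~\cite{exel}. For every circuit of $D$ rounds, $O\mathsf TO^\dag\mathsf T^\dag$ has determinant one. By Eq.~(\ref{eq:twist}) and $\eta<2$, it has no eigenvalue $-1$. Hence $(2\pi i)^{-1}\operatorname{Tr}\ln(O\mathsf TO^\dag\mathsf T^\dag)$ is an integer that depends continuously on the angles. Scaling all angles to zero shows that it vanishes. For $O\propto\mathsf S^d$ it equals $d$. Therefore $O=\pm1$ and $UXU^\dag=X$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:amplify}}\label{app:amplify}

\subsection{The initial state}

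Write $\ket{\mathbf\Omega}=\ket{\Omega}^{\otimes m}$. Let $\hat N=\sum_i(\openone-\ket{\Omega}\bra{\Omega})_i$ count the excited rings, so that $H^{(m)}-E_g\ge\delta\hat N$. Let $\Pi$ project onto $\hat N\le k$, and put $B=\frac12(\openone+\ket{\Omega}\bra{\Omega})$. Since $B^{\otimes m}=2^{-\hat N}$, every vector $\phi$ satisfies
\begin{equation}
\norm{\Pi\phi}\le2^k\norm{B^{\otimes m}\phi}.
\label{eq:damp}
\end{equation}

For $z\in\{0,1\}^m$ of Hamming weight $\abs{z}$, put $X_z=\bigotimes_iX^{z_i}$ and $P_\varrho(z)=\varrho^{\abs{z}}(1-\varrho)^{m-\abs{z}}$. Define
\begin{equation}
\varrho(s)=\frac{16k}{m}(1+s^2),\qquad
d\nu(s)=\frac{ds}{2(1+s^2)\arctan r}\quad\text{on }[-r,r].
\end{equation}
Then $\nu$ is a probability measure. For complex $s$ with $\abs{s}\le r$, we have $\abs{\varrho(s)}\le32kr^2/m\le1/2$. For real $s$, we have $m\varrho(s)\ge16k$.

Let $Q(z)=\int d\nu(s)P_{\varrho(s)}(z)$. Markov's inequality for $2^{-\abs{z}}$ gives
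\begin{equation}
Q(\abs{z}<2k)\le4^ke^{-8k}\le e^{-6k}.
\label{eq:tail}
\end{equation}
Let $\widetilde Q$ be $Q$ conditioned on $\abs{z}\ge2k$. On that event, $Q\le\widetilde Q\le2Q$. The initial state is
\begin{equation}
\ket{\Psi_0}=\sqrt{p_g}\,\ket{\mathbf\Omega}\ket{0^m}
+\sqrt{1-p_g}\sum_z\sqrt{\widetilde Q(z)}\;X_z\ket{\mathbf\Omega}\ket{z},
\end{equation}
where the second register consists of the idle qubits. Its ground-state weight is $p_g$. Each remaining component is an eigenstate with energy at least $E_g+2k\delta\ge E_g+\Delta$.

Any variational wavefunction has the form $\ket{\psi}=A\ket{\Psi_0}$, where $A$ is an average of phases times product unitaries $\bigotimes_iU_i$ on the rings. Suppose, for a contradiction, that $y=\norm{\psi}^2\ge x$ and that the energy error is at most $2\epsilon$. Since $k\ge\ell_x$ and $k\delta\ge32\Lambda$,
\begin{equation}
y\ge e^{-k},\qquad
\frac1k\bra{\psi}\hat N\ket{\psi}\le\frac{\epsilon}{16\Lambda}\,y\le\frac{y}{16}.
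\label{eq:energy}
\end{equation}

\subsection{The excited components cannot be cooled}

For $0\le\varrho\le1/2$ and any single-ring unitary $U$, the orthogonality of $\ket{\Omega}$ and $X\ket{\Omega}$ gives
\begin{equation}
(1-\varrho)\norm{BU\ket{\Omega}}^2+\varrho\norm{BUX\ket{\Omega}}^2
\le\tfrac14+\tfrac34(1-\varrho)\le e^{-3\varrho/4}.
\end{equation}
Multiply this over the rings, and use Eq.~(\ref{eq:damp}) and the convexity of the squared norm. The result is
\begin{equation}
\sum_z\widetilde Q(z)\norm{\Pi AX_z\ket{\mathbf\Omega}}^2\le2\cdot4^ke^{-12k}\le y/4 .
\end{equation}
On the other hand, $\norm{\Pi\psi}^2\ge3y/4$ by Eq.~(\ref{eq:energy}). The states of the idle register are orthogonal, so $b=\norm{\Pi A\ket{\mathbf\Omega}}$ satisfies
\begin{equation}
y\le2p_gb^2,\qquad b^2\ge y\ge e^{-k}.
\label{eq:b}
\end{equation}
Put $\ket{v}=\Pi A\ket{\mathbf\Omega}/b$, and define
\begin{equation}
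\phi(z)=\bra{v}X_zAX_z\ket{\mathbf\Omega},\qquad
\Phi(s)=\sum_zP_{\varrho(s)}(z)\,\phi(z).
\end{equation}
The function $\Phi$ is a polynomial in $s$. Since $\varrho(i)=0$, we have $\Phi(i)=b$.

\subsection{The polynomial is small on the real axis}

Each component of $\ket{v}$ has at most $k$ excited rings. If $\abs{z}\ge2k$, then $X_z\ket{v}$ is supported on $\hat N\ge k$. In that case
\begin{equation}
\abs{\phi(z)}^2\le k^{-1}\bra{\mathbf\Omega}X_zA^\dag\hat NAX_z\ket{\mathbf\Omega}.
\end{equation}
Using $1-p_g\ge1/2$ and Eqs.~(\ref{eq:energy}) and~(\ref{eq:b}), we obtain
\begin{equation}
\sum_{\abs{z}\ge2k}Q(z)\abs{\phi(z)}^2\le\frac{\epsilon y}{8\Lambda}
\le\frac{p_g\epsilon}{4\Lambda}\,b^2=\frac e4\,e^{-\ell_p}b^2 .
\end{equation}
Since $\abs{\phi}\le1$, Eq.~(\ref{eq:tail}) bounds the contribution of $\abs{z}<2k$ by $e^{-6k}\le e^{-4}e^{-\ell_p}b^2$. By Jensen's inequality,
\begin{equation}
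\int d\nu\,\abs{\Phi}^2\le\sum_zQ(z)\abs{\phi(z)}^2\le e^{-\ell_p}b^2 .
\label{eq:small}
\end{equation}

\subsection{The polynomial grows slowly in the complex plane}

For a product unitary and any complex $\varrho$,
\begin{equation}
\sum_zP_\varrho(z)\,X_z\Big(\bigotimes_iU_i\Big)X_z=\bigotimes_i\big[U_i+\varrho\,(XU_iX-U_i)\big].
\end{equation}
Put $a=a(U_i)$. Then $\norm{BU_i\ket{\Omega}}=\sqrt{1-3a^2/4}\le1-3a^2/8$. By Eq.~(\ref{eq:hyp}),
\begin{equation}
\big\Vert B\big[U_i+\varrho(XU_iX-U_i)\big]\ket{\Omega}\big\Vert
\le1-\frac38a^2+\abs{\varrho}\Big(\frac1{32r^2}+\xi a\Big)
\le\exp\Big(\frac{\abs{\varrho}}{32r^2}+\frac23\xi^2\abs{\varrho}^2\Big),
\end{equation}
where the last step maximises over $a$. When $\abs{\varrho}\le32kr^2/m$, our choice of $m$ makes each term in the exponent at most $k/m$. Multiplying over the rings, using Eq.~(\ref{eq:damp}) and averaging over circuits gives
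\begin{equation}
\abs{\Phi(s)}\le2^ke^{2k}\le e^{3k},\qquad\abs{s}\le r .
\label{eq:growth}
\end{equation}

\subsection{The contradiction}

The function $u=\ln\big(\abs{\Phi}^2e^{\ell_p}/b^2\big)$ is subharmonic, and $u(i)=\ell_p$. Let $\varpi$ be the harmonic measure of the half-disc $\{\abs{s}<r,\ \operatorname{Im}s>0\}$ seen from $i$. Then $u(i)\le\int u\,d\varpi$~\cite{ransford}.

The harmonic function $\frac2\pi\arg\frac{r+s}{r-s}$ equals one on the arc and zero on the diameter. The arc therefore has measure $\frac4\pi\arctan\frac1r\le\frac4{\pi r}$. On the arc, Eqs.~(\ref{eq:b}) and~(\ref{eq:growth}) give $u\le7k+\ell_p\le8k$.

On the diameter, $\varpi$ is dominated by the harmonic measure $ds/[\pi(1+s^2)]$ of the upper half-plane, and hence by $\nu$. The inequality $\ln t\le t/e$ and Eq.~(\ref{eq:small}) show that the diameter contributes at most $1/e$. Since $r=21k/\ell_p$,
\begin{equation}
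\ell_p\le\frac1e+\frac{32k}{\pi r}\le\frac1e+\frac{\ell_p}{2}.
\end{equation}
This contradicts $\ell_p\ge1$. Every variational wavefunction with $\mean{\openone}\ge x$ therefore has an energy error larger than $2\epsilon$. \hfill$\square$

\end{document}
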